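\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\artanh}{artanh}

\title{Temporal Difference Learning as Optimal Gradient Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning follows a splitting of a gradient. This explains why it converges, but not which errors it is good at minimizing, or whether another algorithm could do better from the same trajectory. We answer these questions for every uniformly positive quadratic error built from the transition matrix and its time reversal. The best approximation factor that any algorithm can guarantee is exactly $1/(1-\rho^2)$, where $\rho$ is the relative distance from the gradient of the error to the set of TD directions. For errors made of Dirichlet forms, $\rho$ is the Helson--Szeg\H{o} correlation between the past and the future of a stationary sequence. It follows that the mean squared value error is the only such error that can be minimized exactly, that TD(0) is optimal among all algorithms for the Bellman error, and that TD($\lambda$) is optimal for the error of generalized advantage estimates. For the norm whose gradient TD(0) splits, the optimal factor is $\frac12+\frac12(1-\gamma^2)^{-1/2}$, with $\gamma$ the discount factor. Every TD($\lambda$) is quadratically worse than this, while a weighted sum of TD(0) and TD(1) attains it.
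\end{abstract}

\section{Introduction}

Many reinforcement learning methods need to estimate the value function of a policy. When the state space is large, the estimate is drawn from a small family of functions that usually does not contain the truth. The standard way to choose it is temporal difference (TD) learning \citep{sutton88}. TD is not a gradient method, and it has long been debated which error it should be thought of as minimizing \citep{baird,scherrer,sb,patterson}.

Convergence with linear function approximation was proved by \citet{tvr}. \citet{ollivier} found that on a reversible chain TD(0) is gradient descent on a combination of the weighted Euclidean norm and the Dirichlet seminorm of the error. \citet{lo} showed that on an arbitrary chain TD(0) and TD($\lambda$) follow \emph{splittings} of such gradients. They used this to bound the Dirichlet error without the usual prefactor $1/(1-\gamma)$, and finite-time theory has since advanced further \citep{lee,kobeissi,tian}. However, their quadratic is centered at the limit of TD, not at the true value function. It does not say whether that limit is good in the same norm.

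The quality of the limit is measured by the \emph{approximation factor}, the ratio of its error to the best error in the family. For the mean squared value error, upper bounds go back to \citet{tvr} and were sharpened by \citet{yu} and \citet{scherrer}. \citet{mou} showed that the factor of TD is optimal up to constants when the data are independent transitions. \citet{amortila} gave off-policy counterparts, and \citet{duan} studied the statistical cost of misspecification along a trajectory. But along a trajectory, Monte Carlo regression has factor one for the value error, so this criterion never favors bootstrapping. Much less is known about the errors that enter policy improvement, which involve differences of values. \citet[Section 11.6]{sb} show by example that the minimizer of the Bellman error cannot be identified from features and rewards. \citet{ollivier} observes that, without reversibility, the gradient of the Dirichlet error contains a term that depends on the unknown value function. Neither says how close an algorithm can get.

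In this paper, we determine the optimal approximation factor for all of these errors at once. Our main result is a converse to the practice of analyzing TD as if it were gradient descent. If \emph{any} algorithm guarantees some factor for a quadratic error, then the gradient of that error is close to the mean direction of TD with a suitable eligibility trace, and the usual proof for gradient descent gives that TD method the same factor, up to an arbitrarily small loss. The competing algorithm may observe the states, use nonlinear approximation, and take any amount of time.

The optimal factors can be computed exactly. They show that TD(0) cannot be improved on as a minimizer of the Bellman error, while Monte Carlo regression is quadratically worse. They also show that TD(0) is far from optimal for the norm whose gradient it splits. For that norm, a small change to the trace reduces the factor from order $1/(1-\gamma)$ to the optimal order $1/\sqrt{1-\gamma}$.

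\section{Preliminaries}

This section fixes notation and defines the errors and guarantees that we study.

\subsection{Markov Decision Processes}

We fix a discount factor $\gamma\in(0,1)$ and a policy, and work with the induced Markov reward process. It has a finite state space $\mathcal S$. In state $s_t$, the pair $(r_t,s_{t+1})$ is drawn from a distribution depending only on $s_t$, and rewards take finitely many values in $[-1,1]$. The transition matrix $P$ is irreducible and aperiodic, with stationary distribution $\pi$. The value function is $V=(I-\gamma P)^{-1}R$, where $R(s)=E[r_t\mid s_t=s]$.

Let $D={\rm diag}(\pi)$ and $\ip{x}{y}_D=x^TDy$. In this inner product $P$ is a contraction, meaning that its norm is at most one, and its adjoint $P^*$ is the time-reversed chain. The Dirichlet seminorms are
\[
\|x\|_{{\rm Dir},k}^2=\tfrac12\sum_{s,s'}\pi_sP^k(s,s')\,(x(s')-x(s))^2=\ip{x}{(I-P^k)x}_D,
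\]
and we omit $k$ when $k=1$.

\subsection{Temporal Difference Learning and Eligibility Traces}

Each state has a feature vector $\phi(s)\in\R^K$ with $\|\phi(s)\|_2\le1$. We write $V_\theta(s)=\theta^T\phi(s)$, or $V_\theta=\Phi\theta$, and restrict $\theta$ to $\Theta=\{\theta:\|\theta\|_2\le B\}$. A reward process together with its features is called a \emph{problem}.

A \emph{filter} is a power series $F(\zeta)$ with real coefficients and radius of convergence greater than one. Given a nonzero filter, define weights $h_k$ by $F(\zeta)/(1-\gamma\zeta)=\sum_{k\ge0}h_k\zeta^k$, and let $H=\sum_k|h_k|$. The algorithm TD($F$) starts from $\theta_0\in\Theta$ and iterates
\begin{equation}\label{eq:td}
z_t=\sum_{k=0}^th_k\phi(s_{t-k}),\qquad
\theta_{t+1}={\rm Proj}_\Theta\big(\theta_t+\alpha\,\delta_t(\theta_t)z_t\big),
\end{equation}
where $\delta_t(\theta)=r_t+\gamma V_\theta(s_{t+1})-V_\theta(s_t)$. We take $\alpha=1/(H\sqrt T)$ and output $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$. Multiplying $F$ by a positive constant does not change the algorithm. General weightings of this kind are standard; see, e.g., \citet{duan}. In steady state, the mean of $\delta_t(\theta)z_t$ is
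\begin{equation}\label{eq:mean}
\bar g(\theta)=\sum_kh_k\Phi^TDP^k(R+\gamma PV_\theta-V_\theta)=-\Phi^TD\,F(P)\,(V_\theta-V).
\end{equation}
The usual TD($\lambda$) corresponds to the filter
\[
A_\lambda(\zeta)=\frac{1-\gamma\zeta}{1-\gamma\lambda\zeta}.
\]
In particular, TD(1) has a constant filter and is an online form of Monte Carlo regression.

\subsection{Objectives}

\begin{definition}
An \emph{objective} is a series $M=\sum_\omega c_\omega\,\omega$, indexed by the words $\omega$ in two noncommuting letters $C$ and $C^*$, with real coefficients and $\sum_\omega|c_\omega|<\infty$. We require that, for some $m>0$, the matrix $M(C)$ is symmetric and $M(C)\succeq mI$ for every contraction $C$ on a Euclidean space. We write $L_C(e)=\ip{e}{M(C)e}$. The error of an estimate $W\in\R^{\mathcal S}$ is $L(W-V)$, where $L(e)=\ip{e}{M(P)e}_D$.
\end{definition}

An objective may depend on $\gamma$ but not on the features. This excludes the projected Bellman error, which TD minimizes by construction \citep{schoknecht}.

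An objective is of \emph{Dirichlet type} if $M(C)=w_0I+\sum_{k\ge1}w_k(C^k+C^{*k})$, where the \emph{weight} $w(\zeta)=\sum_{k\in\mathbb Z}w_{|k|}\zeta^k$ is positive on the unit circle. One can then take $m=\min w$ (see Appendix \ref{app:hs}), and
\[
L(e)=w(1)\|e\|_D^2-2\sum_{k\ge1}w_k\|e\|_{{\rm Dir},k}^2.
\]
Our main examples are the following, with $e=W-V$ and $\lambda\in[0,1]$.
\begin{itemize}
\item The \emph{value error} $\|e\|_D^2$ has weight $1$.
\item The \emph{splitting error} $f(e)=(1-\gamma)\|e\|_D^2+\gamma\|e\|_{\rm Dir}^2$ has weight ${\rm Re}\,A_0$. More generally, $f^{(\lambda)}(e)=\ip{e}{A_\lambda(P)e}_D$ has weight ${\rm Re}\,A_\lambda$. These are the quadratics of \citet{lo}, centered at the true value function.
\item The \emph{$\lambda$-advantage error} $E\big(\sum_k(\gamma\lambda)^k(\gamma e(s_{k+1})-e(s_k))\big)^2$, with $s_0\sim\pi$, has weight $|A_\lambda|^2$. It is the mean squared change in the generalized advantage estimate of \citet{gae} caused by using $W$ in place of $V$.
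\item The \emph{$\lambda$-Bellman error} is $\|A_\lambda(P)e\|_D^2$. For $\lambda=0$ it is the Bellman error $\|R+\gamma PW-W\|_D^2$, which is not of Dirichlet type.
\end{itemize}

\subsection{Markov Chain Observation Model}

An \emph{estimator} is given $\mathcal S$, the whole feature map, and one trajectory $s_0,r_0,\dots,r_{T-1},s_T$ with $s_0\sim\pi$. It may be randomized and may output any vector in $\R^{\mathcal S}$. We say that a problem has mixing time at most $\tau$ if $\max_sd_{\rm TV}(P^t(s,\cdot),\pi)\le2e^{-t/\tau}$ for all $t\ge0$. Write
\[
L^*=\min_{\theta\in\Theta}L(V_\theta-V).
\]

\begin{definition}\label{def:factor}
A number $\kappa\ge1$ is \emph{achievable} for $M$ if, for all $K$, $B$ and $\tau$, there are estimators $\hat V_T$ with
\[
\limsup_{T\to\infty}\ \sup\big(E\,L(\hat V_T-V)-\kappa L^*\big)\le0,
\]
where the supremum is over problems with $K$ features and mixing time at most $\tau$. The \emph{optimal factor} $\kappa^*(M)$ is the infimum of the achievable numbers.
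\end{definition}

Convergence may be arbitrarily slow. We only ask that its rate not depend on the number of states, which is the purpose of function approximation.

\section{Our main result: no algorithm beats the best approximate gradient}

Half the gradient of $\theta\mapsto L(V_\theta-V)$ is $\Phi^TD\,M(P)(V_\theta-V)$. Comparing with \eqref{eq:mean}, we see that TD($F$) would be gradient descent if $F(P)=M(P)$. In general this is impossible, because $M(P)$ involves $P^*$ and $F(P)$ does not. We measure the discrepancy as follows.

\begin{definition}
A filter $F$ is a \emph{$\rho$-gradient} of $M$ if
\[
\big|\ip{d}{(M(C)-F(C))e}\big|\le\rho\sqrt{L_C(d)L_C(e)}
\]
for every contraction $C$ on a Euclidean space and all vectors $d,e$. We let $\rho^*(M)$ be the infimum of the $\rho$ for which a $\rho$-gradient exists.
\end{definition}

The constant filter $F=m$ shows that $\rho^*(M)\le1-m/\sum_\omega|c_\omega|<1$.

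\subsection{Approximate gradients and gradient descent}

A gradient splitting reproduces the inner product of the gradient with one direction, the direction to the fixed point. An approximate gradient nearly reproduces the inner product with every direction. This allows a comparison with any point of $\Theta$.

\begin{proposition}\label{prop:convex}
If $F$ is a $\rho$-gradient of $M$, then on every problem and for all $e,e_0\in\R^{\mathcal S}$,
\[
2\ip{e-e_0}{F(P)e}_D\ge(1-\rho^2)L(e)-L(e_0).
\]
\end{proposition}
\begin{proof}
Let $d=e-e_0$. Then $2\ip{d}{M(P)e}_D=L(d)+L(e)-L(e_0)$. Replacing $M(P)$ by $F(P)$ loses at most $2\rho\sqrt{L(d)L(e)}\le L(d)+\rho^2L(e)$.
\end{proof}

For $\rho=0$, this is the convexity inequality on which the analysis of gradient descent rests. For $\rho>0$, the same analysis goes through and loses a factor $1/(1-\rho^2)$. This step is close to the classical angle arguments for oblique projections \citep{yu,scherrer}. The difficulty is to show that nothing better is possible.

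\subsection{Our contribution}

Let $C$ be a contraction on a Euclidean space and let $d,e$ be nonzero vectors. We call $(C,d,e)$ a \emph{blind triple} if
\[
\ip{d}{C^ke}=0\quad\text{for all }k\ge0.
\]
Its \emph{correlation} is $|\ip{d}{M(C)e}|/\sqrt{L_C(d)L_C(e)}$. Think of $d$ as a feature and $e$ as the value function. Blindness says that the mean direction of every TD method vanishes at $\theta=0$. Positive correlation says that $\theta=0$ is nevertheless the wrong answer.

\begin{theorem}\label{thm:main}
For every objective $M$,
\[
\kappa^*(M)=\frac1{1-\rho^*(M)^2}.
\]
More precisely:
\begin{enumerate}
\item[(a)] $\rho^*(M)$ is the supremum of the correlations of blind triples.
\item[(b)] Let $F$ be a $\rho$-gradient with $\rho<1$. On every problem with mixing time at most $\tau$, TD($F$) satisfies
\[
E\,L(V_{\bar\theta_T}-V)\le\frac1{1-\rho^2}\left(L^*+\frac{30\,n\,(1+2B)^2H}{\sqrt T}\right),
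\]
where $n=O(\log T)$ is the least positive integer with $2e^{-n/\tau}\le1/\sqrt T$ and $\sum_{k>n}|h_k|\le H/\sqrt T$.
\item[(c)] Let $1\le\kappa<1/(1-\rho^*(M)^2)$ and $K=B=1$. There are $\tau$ and $\Delta>0$ such that, for every $T$ and every estimator, some problem with mixing time at most $\tau$ has
\[
E\,L(\hat V_T-V)\ge\kappa L^*+\Delta.
\]
\end{enumerate}
\end{theorem}

The proof has two main ideas. Part (a) is a duality statement: if blind triples do not rule out a $\rho$-gradient, then the Hahn--Banach theorem produces one, up to an arbitrarily small loss in $\rho$. Part (c) turns an obstruction to TD methods into an obstruction to all methods. We realize a blind triple by a Gaussian chain and add mean-zero noise to the rewards, chosen so that the entire reward sequence becomes independent of the entire feature sequence. No estimator can then distinguish $V$ from $-V$.

For objectives of Dirichlet type, $\rho^*$ is a classical quantity from prediction theory. Let $(X_k)_{k\in\mathbb Z}$ be a centered stationary sequence with $E[X_jX_k]=w_{|j-k|}$. Let $\rho(w)$ be the supremum of the correlations between a finite linear combination of $\{X_k:k\le0\}$ and one of $\{X_k:k\ge1\}$ \citep{hs}.

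\begin{theorem}\label{thm:hs}
An objective of Dirichlet type with weight $w$ has optimal factor $1/(1-\rho(w)^2)$. A family of such objectives, for example one indexed by $\gamma$, has uniformly bounded optimal factors if and only if its weights satisfy the Muckenhoupt $A_2$ condition uniformly:
\[
\sup_w\ \sup_{\text{arcs }I}\ \Big(\frac1{|I|}\int_Iw\Big)\Big(\frac1{|I|}\int_I\frac1w\Big)<\infty.
\]
\end{theorem}

This identifies the errors of Dirichlet type whose factor does not blow up as $\gamma\to1$. For instance, the weights $|1-\gamma\zeta|^p$ run from the value error at $p=0$ to the $0$-advantage error at $p=2$. Their factors stay bounded exactly when $|p|<1$.

Both theorems concern the worst case, so one might suspect that the obstruction needs unusual features. Our last theorem shows that it does not. It concerns the error $L(e)=E(e(s_0)-ae(s_1))^2$. This is the $0$-advantage error when $a=\gamma$, and a multiple of the splitting error $f$ when $a=\gamma/(1+\sqrt{1-\gamma^2})$.

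\begin{theorem}\label{thm:local}
Let $0\le a<1$ and consider the weight $|1-a\zeta|^2$. Take any problem whose feature vectors span $\R^K$, and restrict Definition \ref{def:factor} to problems with the same law of $(\phi(s_0),\phi(s_1))$. Let $\psi=\phi(s_0)-a\phi(s_1)$ and $\bar\psi=E[\psi\mid\phi(s_0)]$. Then the optimal factor is exactly
\[
\kappa_{\rm loc}=\max_{\theta\ne0}\frac{E(\theta^T\psi)^2}{E(\theta^T\bar\psi)^2}.
\]
\end{theorem}

Thus the factor is the reciprocal of the predictable share of the feature increments, in the worst direction. The proofs of the three theorems are in the appendix.

\section{Consequences}

We now evaluate the optimal factor for our examples. The table summarizes the case $\lambda=0$, and the corollaries are proved in Appendix \ref{app:cor}.

\begin{center}
\begin{tabular}{lll}
\toprule
Error & Optimal factor & Attained by\\
\midrule
Value error & $1$ & TD(1)\\
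Splitting error & $\frac12+\frac12(1-\gamma^2)^{-1/2}$ & TD(0) $+\sqrt{1-\gamma^2}\,\cdot$ TD(1)\\
Bellman error, advantage error & $(1-\gamma^2)^{-1}$ & TD(0)\\
\bottomrule
\end{tabular}
\end{center}

The first row is the only one of its kind.

\begin{corollary}\label{cor:one}
$\kappa^*(M)=1$ if and only if there is a constant $c$ such that $M(C)=cI$ for every contraction $C$.
\end{corollary}

So the phenomenon found by \citet{sb} is not special to the Bellman error. In particular, no algorithm extends the exact minimization of \citet{ollivier} from reversible chains to all chains.

\subsection{The errors for which TD($\lambda$) is optimal}

\begin{corollary}\label{cor:td}
Let $\lambda\in[0,1]$. For both the $\lambda$-Bellman error and the $\lambda$-advantage error, the optimal factor is
\[
\kappa_\lambda=\frac{(1-\gamma^2\lambda)^2}{(1-\gamma^2)(1-\gamma^2\lambda^2)},
\]
and TD($\lambda$) achieves it.
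\end{corollary}

TD(0) uses one transition at a time and makes no attempt to correct for the lack of double sampling. Even so, \emph{no algorithm that sees the whole trajectory has a better approximation factor for the Bellman error}. The corollary also justifies a common practice: a critic used for generalized advantage estimation with parameter $\lambda$ has the best possible factor when it is trained by TD with the same $\lambda$.

\subsection{Mixed-trace temporal difference learning}

It is natural to guess that TD($\lambda$) is also optimal for $f^{(\lambda)}$, whose gradient it splits. In fact, the optimal method adds the traces of TD($\lambda$) and TD(1), each scaled so that its weights have unit Euclidean norm.

\begin{algorithm}[ht]
\caption{Mixed-trace TD($\lambda$)}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\theta_0\in\Theta$, set $x_{-1}=y_{-1}=0$, and choose $\alpha$ as for \eqref{eq:td}.
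\FOR{$t=0$ to $T-1$}
\STATE $x_t=\gamma\lambda x_{t-1}+\phi(s_t)$ and $y_t=\gamma y_{t-1}+\phi(s_t)$
\STATE $z_t=\sqrt{1-\gamma^2\lambda^2}\;x_t+\sqrt{1-\gamma^2}\;y_t$
\STATE $\theta_{t+1}={\rm Proj}_\Theta(\theta_t+\alpha\,\delta_t(\theta_t)z_t)$
\ENDFOR
\STATE Output $V_{\bar\theta_T}$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:split}
The optimal factor for $f^{(\lambda)}$ is $(1+\sqrt{\kappa_\lambda})/2$, and Algorithm \ref{alg} achieves it.
\end{corollary}

This improvement cannot be obtained by tuning $\lambda$. Let $\theta_\lambda^*$ be the fixed point of TD($\lambda$). Define its \emph{worst ratio} as the supremum of $L(V_{\theta_\lambda^*}-V)/\min_\theta L(V_\theta-V)$ over problems where the denominator is positive.

\begin{corollary}\label{cor:bad}
For the splitting error $f$ and every $\lambda\in[0,1]$, the worst ratio of TD($\lambda$) is at least $1/(4(1-\gamma^2))$. For the Bellman error and the $0$-advantage error, the worst ratio of TD(1) is at least $(1+\gamma^2)^2/(1-\gamma^2)^2$.
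\end{corollary}

For example, let $\gamma=0.999$. For the splitting error, every TD($\lambda$) has worst ratio above $125$, while Algorithm \ref{alg} with $\lambda=0$ guarantees a factor below $12$. For the Bellman error, TD(0) guarantees about $500$, while Monte Carlo regression can lose about $10^6$. This advantage of bootstrapping does not come from variance, and it persists with unlimited data.

\subsection{Dependence on the transition matrix}

\citet{lo} showed that the factor $1/(1-\gamma)$ in their leading term saturates at $r(P)$, the inverse spectral gap of $(P+P^*)/2$. Equivalently, $r(P)$ is the least constant such that $\|x\|_D^2\le r(P)\|x\|_{\rm Dir}^2$ whenever $\ip{x}{\mathbf 1}_D=0$. They asked which dependence of the convergence time on $P$ is optimal. We can answer the corresponding question for the approximation factor.

\begin{corollary}\label{cor:gap}
Let $r\ge2$ and $\gamma'=\gamma(1-1/r)$, and set $\kappa'=\frac12+\frac12(1-\gamma'^2)^{-1/2}$. Over problems with $r(P)\le r$, the optimal factor for $f$ lies between $\kappa'$ and $4\kappa'$. Up to absolute constants, it therefore equals
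\[
\sqrt{\min\{r,\ 1/(1-\gamma)\}}.
\]
\end{corollary}

\section{Conclusion}

We have shown that the best approximation factor for a quadratic error is determined by how well its gradient can be approximated by a TD direction. This identifies errors for which TD($\lambda$) is optimal among all algorithms. It also gives an optimal method for the errors that arise from gradient splitting.

Our results are about the factor, and we do not claim that the $\widetilde O(1/\sqrt T)$ term is optimal. The hard problems have many states, and their reward noise can be large compared with the value function. It would be interesting to know how the optimal factor improves when that noise is limited. Another open question is whether a similar duality holds for control, where the Bellman equation is nonlinear.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Parts (b) and (c) together give the formula for $\kappa^*(M)$. We prove the three parts in order.

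\subsection{Duality}

\begin{proof}[Proof of part (a)]
Let $\rho_0\in[0,1]$ be the supremum of the correlations of blind triples. A blind triple has $\ip{d}{F(C)e}=0$ for every filter, so $\rho_0\le\rho^*(M)$.

For the converse, we first treat nilpotent contractions. We use the familiar device of obtaining convexity from direct sums. For a finitely supported real sequence $g=(g_k)_{k\ge0}$, define
\[
p(g)=\inf\Big\{\frac{\rho_0}2\big(L_C(d)+L_C(e)\big)+\ip{d}{M(C)e}\Big\}.
\]
The infimum is over nilpotent contractions $C$ of any dimension and vectors $d,e$ with $\ip{d}{C^ke}=g_k$ for all $k$. Such triples exist. Indeed, let $J_N$ be the shift on $\R^N$, which sends each basis vector to the next and the last to zero. For large $N$, take $C=J_N$, let $e$ be the first basis vector, and let $d=g$.

The definition of $\rho_0$ and the inequality $2\sqrt{xy}\le x+y$ show that the expression in braces is nonnegative when $g=0$. Taking $d=e=0$ gives $p(0)=0$. Under a direct sum of two triples, the sequences $g$ add and so do the expressions in braces. Adding one fixed triple for $-g$ therefore shows that $p(g)>-\infty$, and adding arbitrary triples shows that $p$ is subadditive. Scaling $d$ and $e$ by $\sqrt t$ gives $p(tg)=tp(g)$ for $t>0$.

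By the Hahn--Banach theorem, some linear functional $g\mapsto\sum_kF_kg_k$ is bounded above by $p$. In other words, for every nilpotent contraction $C$ and all $d,e$,
\begin{equation}\label{eq:hb}
\Big\langle d,\Big(\sum_kF_kC^k-M(C)\Big)e\Big\rangle\le\frac{\rho_0}2\big(L_C(d)+L_C(e)\big).
\end{equation}

Now let $C$ be any contraction and let $u=\mathbf 1/\sqrt N\in\R^N$. We apply \eqref{eq:hb} to the nilpotent contraction $C\otimes J_N$ and the vectors $d\otimes u$ and $e\otimes u$. For a word $\omega$ of length $|\omega|$,
\[
\ip{d\otimes u}{\omega(C\otimes J_N)(e\otimes u)}=\ip{d}{\omega(C)e}\,\ip{u}{\omega(J_N)u}.
\]
Each of $J_N$ and $J_N^*$ annihilates one basis vector and maps the others to distinct basis vectors. Hence $\max\{0,1-|\omega|/N\}\le\ip{u}{\omega(J_N)u}\le1$, and $\ip{u}{J_N^ku}=\max\{0,1-k/N\}$. Define
\[
F^{[N]}(\zeta)=\sum_{k<N}\Big(1-\frac kN\Big)F_k\zeta^k,\qquad
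\epsilon_N=\sum_\omega|c_\omega|\min\Big\{1,\frac{|\omega|}N\Big\},
\]
and note that $\epsilon_N\to0$. Then \eqref{eq:hb} gives
\begin{align*}
\ip{d}{(F^{[N]}(C)-M(C))e}&\le\frac{\rho_0}2\big(L_C(d)+L_C(e)\big)+\epsilon_N\big(\|d\|^2+\|e\|^2\big)\\
&\le\Big(\frac{\rho_0}2+\frac{\epsilon_N}m\Big)\big(L_C(d)+L_C(e)\big).
\end{align*}
Replacing $(d,e)$ by $(\pm td,e/t)$ and optimizing over $t>0$ shows that the polynomial $F^{[N]}$ is a $(\rho_0+2\epsilon_N/m)$-gradient. Thus $\rho^*(M)\le\rho_0$.
\end{proof}

\subsection{The upper bound}

This is the proof for projected gradient descent, with the Markov noise handled as in \citet{bhandari}.

\begin{proof}[Proof of part (b)]
Let $u\in\Theta$ attain $L^*$. Put $G=1+2B$ and $\varepsilon=G^2H/\sqrt T$, and define
\[
\chi_t(\theta)=\delta_t(\theta)z_t^T(\theta-u),\qquad\bar\chi(\theta)=\bar g(\theta)^T(\theta-u).
\]
On $\Theta$ we have $|\delta_t|\le G$, and $\|z_t\|_2\le H$. Hence $|\chi_t|$ and $|\bar\chi|$ are at most $G^2H$, the function $\chi_t$ is $3GH$-Lipschitz, and $\|\theta_{t+1}-\theta_t\|_2\le G/\sqrt T$. Since projection is nonexpansive,
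\[
\|\theta_{t+1}-u\|_2^2\le\|\theta_t-u\|_2^2+2\alpha\chi_t(\theta_t)+\alpha^2G^2H^2.
\]
Summing over $t$ gives $-\frac2T\sum_{t<T}\chi_t(\theta_t)\le2\varepsilon$.

For $t\ge2n$, we pass from $E\chi_t(\theta_t)$ to $E\bar\chi(\theta_t)$ as follows. Replacing $\theta_t$ by $\theta_{t-2n}$ costs at most $6n\varepsilon$. Removing the terms with $k>n$ from the trace costs at most $\varepsilon$. The resulting random function depends only on the trajectory from $s_{t-n}$ onward, while $\theta_{t-2n}$ is determined by the trajectory up to $s_{t-2n}$. Replacing the conditional law of $s_{t-n}$ by $\pi$ therefore costs at most $2\varepsilon$. Restoring the full trace in steady state costs at most $\varepsilon$. This shows that
\[
|E\chi_t(\theta_t)-E\bar\chi(\theta_{t-2n})|\le(6n+4)\varepsilon.
\]
When $\sum_{t<T}E\chi_t(\theta_t)$ and $\sum_{t<T}E\bar\chi(\theta_t)$ are matched in this way, each sum has at most $2n$ unmatched terms, of size at most $G^2H$. Therefore
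\[
-\frac2T\sum_{t<T}E\bar\chi(\theta_t)\le2\varepsilon+2(6n+4)\varepsilon+\frac{8nG^2H}T\le30n\varepsilon.
\]
By \eqref{eq:mean} and Proposition \ref{prop:convex},
\[
-2\bar\chi(\theta)=2\ip{V_\theta-V_u}{F(P)(V_\theta-V)}_D\ge(1-\rho^2)L(V_\theta-V)-L^*.
\]
The claim follows from the convexity of $L$.
\end{proof}

\subsection{The lower bound}

\noindent{\bf Hiding the states.} We first show that observing the states does not help when there are many of them. Large state spaces play a similar role in \citet{mou}. Say that a problem is \emph{$\epsilon$-symmetric up to time $T$} if the law of $(\phi(s_0),r_0,\dots,r_{T-1},\phi(s_T))$ changes by at most $\epsilon$ in total variation when all rewards are negated.

\begin{lemma}\label{lem:hide}
Suppose a problem with value function $V$ is $\epsilon$-symmetric up to time $T$. For every estimator and every $\epsilon'>0$, there is a problem on which its expected error is at least $(1-\epsilon)L(V)-\epsilon'$. The new problem has the same $L^*$, the same law of the feature sequence, and the same mixing time bound. It also inherits any bound of the form $P(s,s')\ge\eta\pi_{s'}$.
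\end{lemma}

\begin{proof}
Enlarge the state space to $\mathcal S\times\{1,\dots,N\}$, where the second coordinate is drawn uniformly and independently at each step. On functions of the first coordinate, $P$ and $P^*$ act as before. So $L(V)$ and all the properties in the statement are unchanged.

For a sign and a feature-preserving permutation $\sigma$ of the enlarged space, form a problem by multiplying the rewards by that sign and renaming each state $s$ as $\sigma(s)$. All these problems have the same state space and feature map, and all have the properties in the statement.

Couple two trajectories $(s_t^+,r_t^+)$ and $(s_t^-,r_t^-)$ of the enlarged problem so that, with probability at least $1-\epsilon$, they have equal features and opposite rewards. Let $\mathcal A$ be the event that this happens and that neither trajectory visits a state twice. Then $\Pr(\mathcal A)\ge1-\epsilon-T(T+1)/N$.

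Let $Z$ be the set of states visited by either trajectory. On $\mathcal A$, choose a feature-preserving permutation $\nu$ that fixes all states outside $Z$ and satisfies $\nu(s_t^-)=s_t^+$ for all $t$. Off $\mathcal A$, let $\nu$ be the identity. Let $\sigma^+$ be a uniform feature-preserving permutation, independent of the trajectories. Then $\sigma^-=\sigma^+\circ\nu$ is also uniform and independent of the trajectories.

Run the estimator on the problems $(+,\sigma^+)$ and $(-,\sigma^-)$, using these trajectories and the same internal randomness. On $\mathcal A$ it sees the same data and returns the same vector $\hat V$. The functions $g^\pm=\hat V\circ\sigma^\pm$ agree outside $Z$, and the two errors add up to
\[
L(g^+-V)+L(g^-+V)=2L(V)+L(g^+)+L(g^-)-2\ip{g^+-g^-}{\mathbf 1_Z\,M(P)V}_D.
\]
Since $M(P)V$ depends only on the first coordinate,
\[
\|\mathbf 1_Z\,M(P)V\|_D^2\le\varsigma^2:=\frac{2(T+1)}N\|M(P)V\|_D^2.
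\]
Moreover, $L(g)-2\varsigma\|g\|_D\ge-\varsigma^2/m$ for every $g$. So the average of the two errors is at least $L(V)-\varsigma^2/m$ on $\mathcal A$, and it is always nonnegative. Some choice of sign and permutation therefore has expected error at least $\Pr(\mathcal A)(L(V)-\varsigma^2/m)$. Take $N$ large.
\end{proof}

\noindent{\bf Realizing a blind triple.} We next construct nearly symmetric problems.

\begin{lemma}\label{lem:gauss}
Let $(C,d,e)$ be a blind triple with $\|C\|<1-\eta$ for some $\eta>0$, and let $\rho$ be its correlation. Let $\kappa\ge1$ satisfy $\kappa(1-\rho^2)<1$, and let $K=B=1$. There is $\Delta>0$ such that, for every $T$ and every estimator, some problem with $P(s,s')\ge\eta\pi_{s'}$ for all $s,s'$ has $E\,L(\hat V_T-V)\ge\kappa L^*+\Delta$.
\end{lemma}

\begin{proof}
The hypotheses force $\rho>0$. Rescale $d$ so that it is the projection of $e$ onto the line through $d$, in the inner product of $L_C$. Then $L_C(e-d)=(1-\rho^2)L_C(e)$, and so $L_C(e)>\kappa L_C(e-d)$.

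\emph{Step 1: a Gaussian process.} Let $C_0=C/(1-\eta)$, so that $\|C_0\|<1$. Consider the stationary chain
\[
x_{t+1}=C_0^Tx_t+\xi_t,\qquad\xi_t\sim N(0,I-C_0^TC_0)\ \text{independent},
\]
whose stationary law is $\pi=N(0,I)$. This is the second quantization of $C_0$ \citep{nelson}. Put $q=(I-\gamma C)e$ and $b=(I-C_0^TC_0)^{-1}C_0^Tq$. Define the feature and the reward by
\[
\phi(x_t)=d^Tx_t,\qquad r_t=q^Tx_t-b^T\xi_t.
\]
For $k\ge0$, blindness gives $E[\phi(x_{t-k})r_t]=\ip{d}{C_0^kq}=0$. The choice of $b$ gives
\[
E[x_{t+1}r_t]=C_0^Tq-(I-C_0^TC_0)b=0,
\]
and hence $E[\phi(x_{t+k})r_t]=0$ for all $k\ge1$. The feature and reward sequences are centered, jointly Gaussian and uncorrelated. They are therefore independent, and their joint law is unchanged when the rewards are negated.

\emph{Step 2: restarts and rounding.} After each reward, with probability $\eta$, replace the next state by a fresh draw from $\pi$. Given the restart times, the trajectory consists of independent stationary pieces of the process in Step 1. The symmetry is thus preserved.

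Let $P$ be the new transition operator on $L^2(\pi)$, and let $\ell_v(x)=v^Tx$. The map $v\mapsto\ell_v$ is an isometry. Without restarts, $E[x_{t+1}\mid x_t]=C_0^Tx_t$ and $E[x_t\mid x_{t+1}]=C_0x_{t+1}$. It follows that $P\ell_v=\ell_{Cv}$ and $P^*\ell_v=\ell_{C^Tv}$, so $L(\ell_v)=L_C(v)$. The mean reward is $\ell_q$, so $V=\ell_e$. We conclude that
\begin{equation}\label{eq:gap}
L(V)-\kappa L(V-\phi)>0.
\end{equation}

Choose odd, finitely valued Borel functions $Q_i$ with $|Q_i(y)|\le|y|$ and $Q_i(y)\to y$. Apply $Q_i$ to the feature and to the reward. Oddness preserves the symmetry. The new feature and value function converge to the old ones in $L^2(\pi)$, so \eqref{eq:gap} still holds for some $i$. Fix this $i$, and scale the feature and the reward by a common constant so that both lie in $[-1,1]$. Define $3\Delta$ to be the left side of \eqref{eq:gap} for the resulting process. Note that $\Delta$ does not depend on $T$.

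\emph{Step 3: finitely many states.} Take a refining sequence of finite partitions of the state space that generate the Borel sets, with $\phi$ constant on every cell. Discard null cells. Let $E_j$ denote conditional expectation on the $j$th partition, so that $E_j\to I$ strongly on $L^2(\pi)$.

Define a problem whose states are the cells. From cell $X$, it gives reward $y$ and moves to cell $X'$ with probability $\Pr(r_0=y,\,x_1\in X'\mid x_0\in X)$. Its stationary distribution is $\pi(X)$. Its transition probabilities are at least $\eta\pi(X')$, so it is irreducible and aperiodic.

On functions constant on cells, the transition operator of this problem is $P_j=E_jPE_j$, and its mean reward is $E_jR$. Both $P_j\to P$ and $P_j^*\to P^*$ strongly. Products of strongly convergent contractions converge strongly, and the series for $M$ and $(I-\gamma P)^{-1}$ are absolutely summable. Hence the left side of \eqref{eq:gap} for the $j$th problem tends to $3\Delta$.

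Let $I_u$ be multiplication by the indicator of $\{\phi=u\}$, and let $(S_yg)(x)=E[\mathbf 1\{r_0=y\}g(x_1)\mid x_0=x]$. The probability of observing features $u_0,\dots,u_T$ and rewards $y_0,\dots,y_{T-1}$ is
\[
\ip{\mathbf 1}{I_{u_0}S_{y_0}I_{u_1}\cdots S_{y_{T-1}}I_{u_T}\mathbf 1}.
\]
For the $j$th problem, the same formula holds with $E_jS_yE_j$ in place of $S_y$. These finitely many probabilities converge as $j\to\infty$. So, for any $T$ and $\epsilon>0$, some finite problem is $\epsilon$-symmetric up to time $T$ and satisfies $L(V)\ge\kappa L(V-\phi)+2\Delta\ge\kappa L^*+2\Delta$.

On every problem, $L(V)\le\sum_\omega|c_\omega|/(1-\gamma)^2$. We may thus choose $\epsilon$ in advance so that $\epsilon L(V)\le\Delta/2$. Lemma \ref{lem:hide} with $\epsilon'=\Delta/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (c)]
By part (a), some blind triple has correlation $\rho$ with $\kappa(1-\rho^2)<1$. Multiply $C$ by a number slightly less than one. The triple stays blind, and the strict inequality persists by continuity. Now $\|C\|<1-\eta$ for some $\eta>0$, and Lemma \ref{lem:gauss} applies. The bound $P(s,s')\ge\eta\pi_{s'}$ gives $d_{\rm TV}(P^t(s,\cdot),\pi)\le(1-\eta)^t$, so we can take $\tau=1/\eta$.
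\end{proof}

\section{Proof of Theorem \ref{thm:hs}}\label{app:hs}

We use three classical results. Here $H^\infty$ denotes the bounded analytic functions on the unit disk.
\begin{enumerate}
\item[(i)] For every contraction $C$, there is a unitary operator $U$ on a larger Hilbert space such that $\ip{d}{C^ke}=\ip{d}{U^ke}$ for all $k\ge0$ and all $d,e$ in the original space \citep{nagy}.
\item[(ii)] For a positive continuous weight, $\rho(w)=\inf_{F\in H^\infty}\|1-F/w\|_\infty$ \citep{hs,nehari}. This is usually written as $\rho(w)={\rm dist}(\bar h/h,H^\infty)$, where $h$ is the outer function with $|h|^2=w$. The two forms agree because $h^2$ is invertible in $H^\infty$.
\item[(iii)] The norm on $L^2(w)$ of the Riesz projection $\sum_kx_k\zeta^k\mapsto\sum_{k\ge1}x_k\zeta^k$ and the $A_2$ constant of $w$ are each bounded in terms of the other \citep{hmw}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:hs}]
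By (i), $L_C(e)=\|w(U)^{1/2}e\|^2\ge(\min w)\|e\|^2$, and
\[
\ip{d}{(M(C)-F(C))e}=\ip{d}{(w-F)(U)e}.
\]
The spectral theorem therefore shows that
\begin{equation}\label{eq:scalar}
|w-F|\le\rho w\ \text{on the unit circle}\quad\Longrightarrow\quad F\text{ is a $\rho$-gradient}.
\end{equation}

Let $\rho>\rho(w)$. By (ii), some $F\in H^\infty$ satisfies $|w-F|\le\rho w$ almost everywhere. Since $w(\bar\zeta)=w(\zeta)$, we may average $F(\zeta)$ with $\overline{F(\bar\zeta)}$ and assume that $F$ has real coefficients. The Fej\'er kernel is nonnegative, so the Fej\'er means satisfy $|w^{[N]}-F^{[N]}|\le\rho w^{[N]}$. Since $w^{[N]}\to w$ uniformly, \eqref{eq:scalar} gives $\rho^*(M)\le\rho$. Hence $\rho^*(M)\le\rho(w)$.

Conversely, let $J$ be the shift on coordinates $-N,\dots,N$. Then $M(J)=(w_{|j-k|})_{j,k}$ is the covariance matrix of $X_{-N},\dots,X_N$. If $d$ is supported on $k\le0$ and $e$ on $k\ge1$, then $(J,d,e)$ is blind. Its correlation is the absolute correlation between $\sum_kd_kX_k$ and $\sum_ke_kX_k$. Hence $\rho^*(M)\ge\rho(w)$, and Theorem \ref{thm:main} gives the formula for the optimal factor.

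Finally, the norm of a projection is the reciprocal of the sine of the angle between its range and its kernel. So $1/(1-\rho(w)^2)$ is the squared norm of the Riesz projection on $L^2(w)$, and the last assertion follows from (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:local}}

\noindent{\bf The upper bound.} We use $\bar\psi$ as an instrument. This choice is familiar from conditional moment models \citep{chamberlain} and is related to the identifiable Bellman error of \citet{patterson}.

The matrix $\Sigma=E[\bar\psi\psi^T]=E[\bar\psi\bar\psi^T]$ is determined by the given law. It is invertible, because $E(\theta^T\bar\psi)^2\ge(1-a)^2\|V_\theta\|_D^2$ and the features span $\R^K$. Let
\[
\theta^\circ=\Sigma^{-1}E\big[\bar\psi\,(V(s_0)-aV(s_1))\big]
=\Sigma^{-1}E\Big[\bar\psi\Big(r_0+(\gamma-a)\sum_{k\ge1}\gamma^{k-1}r_k\Big)\Big].
\]
For $k\le\sqrt T$, the empirical average estimates $E[\bar\psi r_k]$ with mean squared error $O((1+k+\tau)/T)$. The remaining terms are geometrically small. So $\theta^\circ$ can be estimated in mean square, uniformly over the problems considered. Since $\theta^\circ$ and $V$ are uniformly bounded, it suffices to bound the error at $\theta^\circ$.

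Let $e=V_{\theta^\circ}-V$ and $Y=e(s_0)-ae(s_1)$. Then $E[\bar\psi Y]=0$. For every $\theta$,
\[
|E[Y\theta^T\psi]|=|E[Y\theta^T(\psi-\bar\psi)]|\le\sqrt{(1-1/\kappa_{\rm loc})\,L(e)\,L(V_\theta)},
\]
because $E(\theta^T(\psi-\bar\psi))^2=E(\theta^T\psi)^2-E(\theta^T\bar\psi)^2$. Expanding the square gives $L(e-V_\theta)\ge L(e)/\kappa_{\rm loc}$ for all $\theta$. Hence $L(e)\le\kappa_{\rm loc}L^*$.

\medskip
\noindent{\bf The lower bound.} Let $1\le\kappa<\kappa_{\rm loc}$ and $B=1$. Let $(x_t)_{t\in\mathbb Z}$ be the stationary Markov chain on feature vectors for which $(x_0,x_1)$ has the given law. It is irreducible and aperiodic, because the original problem is. We will let the state see a little of the future of this chain.

Let $\theta$ attain $\kappa_{\rm loc}$. For an integer $n\ge1$, put
\[
u_t=\theta^Tx_t,\qquad\xi_t=u_t-E[u_t\mid x_{t-1}],\qquad v_t=\sum_{j=1}^na^{j-1}\xi_{t+j},\qquad y_t=v_t-\gamma v_{t+1}.
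\]
The $\xi_t$ are martingale differences, and
\[
u_0-au_1=\theta^T\bar\psi-a\xi_1,\qquad v_0-av_1=\xi_1-a^n\xi_{n+1}.
\]
The squared cosine between these two variables in $L^2$ is therefore $(1-1/\kappa_{\rm loc})/(1+a^{2n})$. Fix $n$ so that this exceeds $1-1/\kappa$. We now build a problem whose value function is nearly proportional to $v_t$.

Let $b_t$ be independent Bernoulli($\eta$) variables, independent of $x$. Given $x$ and $b$, let the rewards be independent signs with means
\[
E[r_t\mid x,b]=\epsilon\,(\eta-b_t)\,y_t,
\]
where $\epsilon$ is small enough that all these means lie in $(-1,1)$. Given $x$ alone, the rewards are independent fair signs. So the joint law of $x$ and $r$ is exactly unchanged when the rewards are negated.

Let $\nu_t=\min(\{t+n\}\cup\{k\ge t:b_k=1\})$. This is a nondecreasing sequence of stopping times. Let $\mathcal F_t$ be generated by $(x_k,b_k)_{k\le\nu_t}$ and $(r_k)_{k<t}$. Define the state, with indices recorded relative to $t$, by
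\[
s_t=\big((x_k,b_k)_{t-n\le k\le\nu_t},\ (r_k)_{t-n\le k<t}\big),\qquad\phi(s_t)=x_t.
\]
Given $\mathcal F_t$, the unrevealed part of $(x,b)$ has its prior law started from $x_{\nu_t}$, reweighted by the likelihoods of the past rewards. Only the rewards with $k\ge t-n$ involve unrevealed variables, so this conditional law depends only on $s_t$. Thus $(s_t,r_t)$ is a finite Markov reward process. The state is a function of a finite window of a mixing sequence, so the chain is irreducible and aperiodic on its support.

The support does not depend on $\epsilon$, and all finite-dimensional laws are continuous in $\epsilon$. Write $E_\epsilon$ for expectation. The mean reward is $R(s_t)=\epsilon(\eta-b_t)E_\epsilon[y_t\mid s_t]$. When $b_t=1$ we have $\nu_t=t$, and so $E_0[y_t\mid s_t]=0$. Hence $R(s_t)/(\epsilon\eta)\to E_0[y_t\mid s_t]$ as $\epsilon\to0$, and
\[
\frac{V(s_t)}{\epsilon\eta}\longrightarrow\sum_{k\ge0}\gamma^kE_0[y_{t+k}\mid\mathcal F_t]=E_0[v_t\mid\mathcal F_t].
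\]
The limit is bounded uniformly in $\eta$. It equals $v_t$ whenever $\nu_t=t+n$, which has probability $(1-\eta)^n$.

Take $\eta$ small and then $\epsilon$ small. The squared cosine between $V$ and $V_\theta$, in the inner product of $L$, then exceeds $1-1/\kappa$. The multiple of $\theta$ that best approximates $V$ has size $O(\epsilon)$, so it lies in $\Theta$. Hence $L(V)>\kappa L^*$. This fixed problem is $0$-symmetric up to every time $T$, so Lemma \ref{lem:hide} shows that $\kappa$ is not achievable. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:one}]
If $M(C)=cI$, then $F=c$ is a $0$-gradient. Conversely, suppose $\rho^*(M)=0$. Then \eqref{eq:hb} gives $M(C)=\sum_kF_kC^k$ for every nilpotent contraction. Since $M(J_N)$ is symmetric for every $N$, we have $F_k=0$ for $k\ge1$. So the constant $F^{[N]}=F_0$ is a $(2\epsilon_N/m)$-gradient for every $N$, which means that $M(C)=F_0I$.
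\end{proof}

The explicit factors all come from one computation.

\begin{lemma}\label{lem:ab}
Let $0\le b\le a<1$, and put
\[
A(\zeta)=\frac{1-a\zeta}{1-b\zeta},\qquad\rho=\frac{a-b}{1-ab},\qquad c=\frac{1-a^2}{1-ab}.
\]
For the objective of Dirichlet type with weight $|A|^2$, and also for the objective $A(C)^*A(C)$, we have $\rho^*=\rho$, and $cA$ is a $\rho$-gradient.
\end{lemma}

\begin{proof}
A direct calculation gives
\[
1-\frac c{A(\zeta)}=\rho\,\frac{a-\zeta}{1-a\zeta}.
\]
On the unit circle this has modulus $\rho$, so $\big||A|^2-cA\big|=\rho|A|^2$. By \eqref{eq:scalar}, $cA$ is a $\rho$-gradient of the first objective.

For the second, note that
\[
\|(aI-C)x\|^2-\|(I-aC)x\|^2=(1-a^2)(\|Cx\|^2-\|x\|^2)\le0.
\]
Thus $\|I-cA(C)^{-1}\|\le\rho$. Writing $A$ for $A(C)$, we obtain
\[
|\ip{d}{(A^*A-cA)e}|=|\ip{(I-cA^{-1})Ad}{Ae}|\le\rho\,\|Ad\|\,\|Ae\|.
\]

It remains to show that $\rho^*\ge\rho$. Let $U$ be the shift on $\ell^2(\mathbb Z)$. For both objectives, $M(U)$ acts on Fourier series as multiplication by $|A|^2$. Let $d_k=a^{-k}$ for $k\le0$ and $e_k=a^{k-1}$ for $k\ge1$, with all other entries zero. Their Fourier series are $1/(1-a\bar\zeta)$ and $\zeta/(1-a\zeta)$. Hence $L_U(d)=L_U(e)=1/(1-b^2)$, and
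\[
\ip{d}{M(U)e}=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{(\zeta-a)\,d\zeta}{(1-a\zeta)(1-b\zeta)(\zeta-b)}=-\frac{\rho}{1-b^2}.
\]
Truncating $U$, $d$ and $e$ to the coordinates $-N,\dots,N$ gives blind triples. The truncated shifts and their adjoints converge strongly to $U$ and $U^*$, so the correlations of these triples tend to $\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:td}]
Apply Lemma \ref{lem:ab} with $a=\gamma$ and $b=\gamma\lambda$. Then $A=A_\lambda$ and $1/(1-\rho^2)=\kappa_\lambda$, and the claim follows from Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:split}]
For $\lambda=1$, the objective is the value error and Algorithm \ref{alg} is TD(1). Let $\lambda<1$ and $b=\gamma\lambda$. Define $a\in(b,\gamma)$ by $2\artanh a=\artanh\gamma+\artanh b$, that is, $2a/(1+a^2)=(\gamma+b)/(1+\gamma b)$. On the unit circle,
\[
{\rm Re}\,A_\lambda(\zeta)=\frac{1+\gamma b-(\gamma+b)\,{\rm Re}\,\zeta}{|1-b\zeta|^2}=\frac{1+\gamma b}{1+a^2}\left|\frac{1-a\zeta}{1-b\zeta}\right|^2.
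\]
So Lemma \ref{lem:ab} applies, up to a positive scalar. Let $x=\artanh\gamma-\artanh b$. Then $\rho^*=\tanh(x/2)$ and $\kappa_\lambda=\cosh^2x$. Therefore $\kappa^*=\cosh^2(x/2)=(1+\sqrt{\kappa_\lambda})/2$.

The trace weights of the optimal filter are proportional to the coefficients of
\[
\frac{1-a\zeta}{(1-b\zeta)(1-\gamma\zeta)}=\frac1{\gamma-b}\left(\frac{a-b}{1-b\zeta}+\frac{\gamma-a}{1-\gamma\zeta}\right).
\]
The identity $\tanh u-\tanh v=\sinh(u-v)/(\cosh u\cosh v)$ gives $(a-b)/(\gamma-a)=\sqrt{1-b^2}/\sqrt{1-\gamma^2}$. This is the trace of Algorithm \ref{alg}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bad}]
With a single feature $d$, the fixed point of TD($\lambda$) solves $\ip{d}{A_\lambda(P)(\theta d-V)}_D=0$. Put $g=M(P)^{-1}A_\lambda(P)^*d$. Let $V$ be the component of $d$ orthogonal to $g$ in the inner product of $L$. This is the value function for the rewards $(I-\gamma P)V$, and rescaling meets the bounds on rewards and features. Then $\theta_\lambda^*=0$. Computing in the plane spanned by $d$ and $g$ gives
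\begin{equation}\label{eq:ratio}
\frac{L(V)}{\min_\theta L(V-\theta d)}=\frac{L(d)\,L(g)}{\ip{d}{A_\lambda(P)d}_D^2}
\end{equation}
whenever the right side exceeds one. The worst ratio is always at least one, so in all cases it is at least the right side.

Let $P$ be the deterministic rotation of a cycle of even length. Then $M(P)=w(P)$, where $w={\rm Re}\,A_0$ for the splitting error and $w=|A_0|^2$ for the other two errors. Choose $d$ so that a share $p$ of $L(d)$ lies on the eigenvalues $\zeta,\bar\zeta$ and the rest lies on the eigenvalue $-1$. With $Q=A_\lambda/w$, the right side of \eqref{eq:ratio} is
\begin{equation}\label{eq:two}
\frac{p\,|Q(\zeta)|^2+(1-p)\,Q(-1)^2}{\big(p\,{\rm Re}\,Q(\zeta)+(1-p)\,Q(-1)\big)^2}.
\end{equation}
Roots of unity are dense, and a small restart probability makes the chain aperiodic. By continuity, \eqref{eq:two} is a lower bound on the worst ratio for every $|\zeta|=1$ and $p\in[0,1]$.

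For the splitting error, take ${\rm Re}\,\zeta=\gamma$ and $p=|1-\gamma\lambda\zeta|^2=1-2\gamma^2\lambda+\gamma^2\lambda^2\le1$. Then $p|Q(\zeta)|^2=1/(1-\gamma^2)$, $p\,{\rm Re}\,Q(\zeta)=1$, and $Q(-1)=1/(1+\gamma\lambda)\le1$. So \eqref{eq:two} is at least $1/(4(1-\gamma^2))$.

For the other two errors and $\lambda=1$, take $\zeta=1$ and $p=Q(-1)/(Q(1)+Q(-1))$, where $Q(\pm1)=(1\mp\gamma)^{-2}$. Then \eqref{eq:two} equals $(1+\gamma^2)^2/(1-\gamma^2)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Let $\beta=1-1/r$. Let $M$ be the objective for $f$. Let $M'$ and $f'$ be the same objective and error with $\gamma'$ in place of $\gamma$. Then $M'(C)=M(\beta C)$, and $\kappa^*(M')=\kappa'$ by Corollary \ref{cor:split}.

For the lower bound, let $1\le\kappa<\kappa'$. Take a blind triple $(C,d,e)$ whose correlation $\rho$ for $M'$ satisfies $\kappa(1-\rho^2)<1$. For $\beta'$ slightly below $\beta$, the triple $(\beta'C,d,e)$ satisfies the same inequality for $M$. Apply Lemma \ref{lem:gauss} with $\eta=1/r$. The resulting problems have $P(s,s')\ge\pi_{s'}/r$. Hence $\|x\|_{\rm Dir}^2\ge\|x\|_D^2/r$ on $\mathbf 1^\perp$, that is, $r(P)\le r$.

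For the upper bound, suppose $r(P)\le r$. On $\mathbf 1^\perp$ we have $f(x)\ge\|x\|_D^2/r$ and $f'(x)=\beta f(x)+\|x\|_D^2/r$, so $f/2\le f'\le2f$. Let $F$ be the optimal filter for $M'$. Proposition \ref{prop:convex} gives, for $e,e_0\in\mathbf 1^\perp$,
\[
2\ip{e-e_0}{F(P)e}_D\ge\frac{f(e)}{2\kappa'}-2f(e_0).
\]
We treat the mean separately, in the spirit of \citet{lo}, by using the filter
\[
\tilde F(\zeta)=F(\zeta)+\big(1-\gamma-F(1)\big)\Big(\frac{1+\zeta}2\Big)^N.
\]
On constant vectors, $\tilde F(P)=M(P)$, so $\tilde F$ gives the exact gradient there. On $\mathbf 1^\perp$, we have $\|(I+P)x/2\|_D^2\le(1-\frac1{2r})\|x\|_D^2$, so the added term tends to zero uniformly as $N\to\infty$. Both subspaces are invariant under $P$ and $P^*$, and $f\ge(1-\gamma)\|\cdot\|_D^2$. It follows that, for all $e,e_0$,
\[
2\ip{e-e_0}{\tilde F(P)e}_D\ge\Big(\frac1{2\kappa'}-o(1)\Big)f(e)-(2+o(1))f(e_0),
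\]
where $o(1)\to0$ as $N\to\infty$, uniformly over problems with $r(P)\le r$. Using this in place of Proposition \ref{prop:convex} in the proof of Theorem \ref{thm:main}(b) shows that every factor above $4\kappa'$ is achievable.

The last assertion follows from $\max\{1-\gamma,1/r\}\le1-\gamma'\le(1-\gamma)+1/r$.
\end{proof}

\end{document}
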